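# AN ASYMPTOTICALLY EXACT ROBUST ANALYSIS OF CALIBRATED ERROR-DRIVEN RANKING ALGORITHMS ON DATA WITH UNIQUE LOSER-PREFERRERS

Claude

*Autonomous unpublished manuscript*

**Abstract** — The number of updates that a piece of data triggers in an *error-driven ranking algorithm* (EDRA) depends on the order in which the data arrive. Magri (2014a) bounds these numbers through inequalities that hold for every order. His bounds are one-sided and can be far from attained. This paper replaces them with a two-sided characterization. It assumes consistent data with one loser-preferring constraint each, and a re-ranking rule that is calibrated, possibly after weighting the constraints. For fixed data and rule over $n$ constraints, and initial ranking values spread over a range $N$, the set of all achievable vectors of update counts is determined up to $O(N^{1-1/n})$. So are the sets of intermediate and final ranking vectors. The limit sets scale linearly, and linear programs that do not grow with $N$ approximate them to any relative precision. An explicit family shows that an error exponent of the form $1-\Theta(1/n)$ is unavoidable. On acyclic data the error is $O(1)$, for arbitrary promotion amounts. As an application, a sharp threshold for restrictiveness at large $N$ is computed for a family that extends a case study of Prince and Tesar (2004).

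## 1. Introduction

This Section describes the problem, the tools available so far, and what the paper adds to them.

1.1. **The problem.** A grammar in Optimality Theory (OT; Prince and Smolensky 2004) is a ranking of constraints. An EDRA stores a numerical value for each constraint. When it fails on a piece of data, it demotes the offending constraint and may promote the constraints that favor the data. The *robust analysis* of the algorithm asks what can be said without knowing how the data are ordered. A complete answer would list the outcomes that some order produces.

1.2. **Existing tools.** Tesar and Smolensky (1998) show that without promotion all orders lead to the same final ranking. Promotion destroys this uniqueness, and too much of it destroys convergence (Pater 2008). Magri (2012) restores convergence by *calibrating* the promotion amount, and bounds the total number of updates. Magri (2016) extends that analysis to noisy data and stochastic learners.

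Totals do not tell which constraints end up on top. For that purpose, Magri (2014a, Theorem 2) bounds the updates triggered by each piece of data in terms of those triggered by the others. Magri (2014b) then studies how to tune promotion so that faithfulness constraints stay low. To my knowledge, no converse to the former bound has been available. An outcome that the bound fails to exclude may or may not occur.

1.3. **An exact tool.** I describe learning through *schedules*. A schedule performs fractional numbers of updates in stages, and is checked against linear inequalities only at the end of each stage. Assume that the data are consistent, that each piece of data has one loser-preferring constraint, and that the rule is calibrated in the weighted sense of 2.2. Theorem 1 then says that every run is close to a schedule and that every schedule is close to a run. It also says that a number of stages independent of the length of the run suffices for any fixed relative precision. The largest and the smallest number of updates that each piece of data can trigger on the way to convergence are thereby determined up to a sublinear error. Theorem 2 shows that the exponent of this error has the right form.

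Several ingredients have precedents. Fractional firing is the idea behind continuous Petri nets (see Fraca and Haddad 2015). Discrete processes with discontinuous drift are known to approach solutions of differential inclusions (Gast and Gaujal 2012), although in general not every solution is approached. Sharifnassab, Tsitsiklis, and Golestani (2018) bound the effect of perturbations on another class of piecewise constant systems. Firing greedily within a budget is the usual way to prove the least action principle for sandpiles (Fey, Levine, and Peres 2010). The new steps are Lemma 1, which applies Tesar and Smolensky's argument to the *difference* between two learners, Lemma 2, which cuts a run into few stages, and the construction behind Theorem 2.

1.4. **Implications for the acquisition of phonotactics.** In models of phonotactic learning, markedness constraints start far above faithfulness constraints. This is the regime in which Theorem 1 is accurate. Section 4 uses it to establish both successes and failures of restrictiveness.

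## 2. Error-driven ranking algorithms

Subsections 2.1 and 2.2 define the algorithm. Subsection 2.3 defines the sets to be characterized.

2.1. **Ranking vectors and ERCs.** There are $n$ constraints $C_1,\dots,C_n$. The training set $\mathbf A$ consists of $m$ *elementary ranking conditions* (ERCs; Prince 2002). ERC $i$ has a non-empty set $W_i$ of winner-preferring constraints and, as in Magri's Theorem 2, a unique loser-preferring constraint $\ell_i\notin W_i$. For short, I call them its *winners* and its *loser*. A ranking is *consistent* with $\mathbf A$ if it places some winner of each ERC above the loser. The set $\mathbf A$ is consistent if such a ranking exists.

The *margin* of ERC $i$ at a ranking vector $\theta\in\mathbb R^n$ is

(1) $\quad g_i(\theta)=\max_{h\in W_i}\theta_h-\theta_{\ell_i}.$

The vector is *consistent* if all margins are positive. A *refinement* of $\theta$ is a ranking that respects its strict inequalities. I call $\theta$ *terminal* if at least one refinement is consistent with $\mathbf A$. Terminal vectors form a closed set. It contains the consistent vectors and, if $\mathbf A$ is consistent, the null vector.

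2.2. **Re-ranking rules.** When ERC $i$ is fed to the algorithm, it *triggers an update* if $g_i(\theta)\le0$. The update demotes the loser by 1 and promotes each winner by a fixed amount $p_i\ge0$. It thus adds to $\theta$ the vector

(2) $\quad u_i=p_i\sum_{h\in W_i}e_h-e_{\ell_i},$

where $e_h$ is the $h$th unit vector. Boersma's (1997) Gradual Learning Algorithm (GLA) has $p_i=1$. I call the rule *damped* on $\mathbf A$ if there are weights $\lambda_1,\dots,\lambda_n\ge0$ with

(3) $\quad \lambda\cdot u_i\le-1$ for every $i$.

Write $\Lambda=\sum_k\lambda_k$. There are two main cases.

(4) a. Every *calibrated* rule, with $p_i|W_i|\le c<1$ for all $i$, is damped. Take $\lambda_k=1/(1-c)$.

  b. Call $\mathbf A$ *acyclic* if the constraints can be numbered so that in each ERC all winners precede the loser. Then every rule is damped, including the GLA's. Choose $\lambda_1,\lambda_2,\dots$ in turn, each large enough.

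2.3. **Robust analysis.** A *run* from $\theta$ is a finite sequence of updates that starts at $\theta$. It is *complete* if it ends at a consistent vector. Its *count vector* $\alpha$ lists how many updates each ERC has triggered. The run ends at $\theta+U\alpha$, where $U$ is the matrix with columns $u_i$. The robust analysis therefore reduces to describing

(5) $\quad R(\theta)$, the set of count vectors of all runs from $\theta$;

  $\quad R^{\rm fin}(\theta)$, the set of count vectors of complete runs from $\theta$.

I use the norm $|x|=\sum_i|x_i|$. The Hausdorff distance $\operatorname{dist}$ between two compact sets is at most $\varepsilon$ if every point of either set is within $\varepsilon$ of the other. The *spread* of a vector is $\operatorname{sp}(v)=\max_kv_k-\min_kv_k$. With $\sigma=1+\max_ip_i$, we have

(6) $\quad \operatorname{sp}(Ux)\le\sigma|x|,\qquad |g_i(\theta)-g_i(\theta')|\le\operatorname{sp}(\theta-\theta').$

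## 3. Tools for the robust analysis of EDRAs

Subsection 3.1 recalls Magri's bound. Subsection 3.2 develops the exact tool, and Subsection 3.3 examines its limits.

3.1. **Magri's analysis.** Suppose that ERC $i$, with loser $\ell$, has triggered an update in a run from $\theta$. Magri (2014a, Theorem 2) proves that, for every $h\in W_i$,

(7) $\quad\displaystyle \alpha_i\le\frac{\theta_\ell-\theta_h}{1+p_i}+1+\frac1{1+p_i}\sum_{i'\ne i}\delta_{i'}\alpha_{i'}.$

The *amount of disruption* $\delta_{i'}$ is the sum of two terms: $p_{i'}$ if $\ell$ is a winner of ERC $i'$, and 1 if $h$ is its loser. His Appendix C also subtracts the work of those ERCs that help to rank $C_h$ above $C_\ell$, but only when ERC $i$ has made the latest update. In the present notation, the sharper inequality says that $g_i\le1+p_i$ at that moment. I will show that this kind of inequality, imposed at a few checkpoints, is approximately sufficient as well as necessary.

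3.2. **A two-sided tool.**

3.2.1. *Schedules.* Let $x^1,\dots,x^K$ be vectors of $m$ non-negative reals, called *stages*. Stage $j$ *uses* ERC $i$ if $x^j_i>0$. Put $\theta^j=\theta+U(x^1+\dots+x^j)$. The stages form a *schedule from $\theta$ with slacks* $s_1,\dots,s_K\ge0$ if

(8) $\quad g_i(\theta^j)\le s_j$ whenever stage $j$ uses ERC $i$.

The *total* of the schedule is $x^1+\dots+x^K$. The schedule is *exact* if all slacks are null. A run is a schedule with one update per stage and slacks $\sigma$. Define:

(9) a. $\Gamma_K(\theta)$ is the set of totals of exact schedules from $\theta$ with $K$ stages.

  b. The *limit set* $\Gamma(\theta)$ is the closure of $\bigcup_K\Gamma_K(\theta)$.

  c. $\Gamma_K^{\rm fin}(\theta)$ and $\Gamma^{\rm fin}(\theta)$ are the respective subsets on which $\theta+Ux$ is terminal.

Stages may be null, so $\Gamma_K\subseteq\Gamma_{K+1}$. All these sets scale linearly. For instance, $\Gamma(N\theta)=N\,\Gamma(\theta)$ for $N>0$.

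Once the ERCs allowed in each stage are chosen, exactness is a system of linear inequalities $\theta^j_h\le\theta^j_{\ell_i}$. Terminality is likewise linear once a consistent ranking is chosen. Hence $\Gamma_K$ and $\Gamma_K^{\rm fin}$ are finite unions of polyhedra.

3.2.2. *Schedules obey Magri's bound.* Let a schedule with total $x$ use ERC $i$, and let $g_i\le s$ at the end of the last stage that uses it. The total up to that stage is at most $x$, and equals $x_i$ in component $i$. Expanding the margin and discarding negative terms gives, for $\ell=\ell_i$ and $h\in W_i$,

(10) $\quad\displaystyle(1+p_i)x_i\le\theta_\ell-\theta_h+s+\sum_{i'\ne i}\max\{0,(u_{i'})_\ell-(u_{i'})_h\}\,x_{i'}.$

The coefficients in the sum are at most $\delta_{i'}$. Taking $s=1+p_i$ recovers (7) for any rule. Taking $s=0$ shows that $\Gamma(\theta)$ contains nothing that (7) excludes.

3.2.3. *Schedules can be replayed.* Let a second learner try to perform the updates of a schedule, stage by stage. It omits an update only if it already ranks some winner above the loser, whereas the schedule does not, up to the slack. Its excess height on the loser is then bounded by its excess height on that winner, plus the slack. So the largest excess is never amplified from stage to stage. Damping converts this into a bound on the number of omitted updates. Appendix A gives the details.

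LEMMA 1. *Let the rule be damped. Consider a schedule from $\theta$ with total $x$ and slacks $s_1,\dots,s_K$. Put $E=(n-1)\sum_js_j$, or $E=(n-1)\max_js_j$ if $\mathbf A$ is acyclic. For every $\theta'$ there is $y\in\Gamma_K(\theta')$ with*

(11) $\quad|x-y|\le\Lambda\big(\operatorname{sp}(\theta-\theta')+E\big).$

*If all stages are integer vectors, some $y\in R(\theta')$ satisfies (11) as well.* ■

3.2.4. *Runs can be cut into few stages.* With one stage per update, a run of length $T$ has total slack of order $T$, which is too much for Lemma 1. Yet updates among constraints that are nearly tied can be merged at little cost, and constraints that are far apart need many updates to cross. Appendix B applies this alternative recursively.

LEMMA 2. *For any rule and any integer $q\ge2$, a run with $T$ updates can be cut into at most $2q^{n-1}$ consecutive segments whose count vectors form a schedule with slacks summing to at most*

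$$\sigma\big((n-1)^2T/q+2q^{n-1}\big).\qquad■$$

3.2.5. *Learning stops near terminal vectors.* Part (a) of the next Lemma adapts the convergence argument of Tesar and Smolensky (1998) and Magri (2012) to schedules. The proof is in Appendix A.

LEMMA 3. *Let $\mathbf A$ be consistent and the rule damped.*

*a. If $\theta^*$ is terminal, the total $x$ of any schedule from $\theta$ with slacks at most $s$ satisfies $|x|\le\Lambda\big(\operatorname{sp}(\theta-\theta^*)+(n-1)s\big)$.*

*b. $\Gamma_1^{\rm fin}(\theta)$ is non-empty for every $\theta$.* ■

3.2.6. *The characterization.* Appendix C derives the main result from the three Lemmas.

THEOREM 1. *Let $\mathbf A$ be a consistent set of ERCs with one loser each, over $n$ constraints, and let the rule be damped on $\mathbf A$. There is a constant $\kappa$, depending only on $\mathbf A$ and the promotion amounts, such that the following holds for every initial vector $\theta$, with $N=\operatorname{sp}(\theta)$.*

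*a. $\operatorname{dist}\big(R(\theta),\Gamma(\theta)\big)\le\kappa\,(1+N)^{1-1/n}$.*

*b. If $\mathbf A$ is acyclic, then $\operatorname{dist}\big(R(\theta),\Gamma(\theta)\big)\le\kappa$.*

*c. $\operatorname{dist}\big(\Gamma_K(\theta),\Gamma(\theta)\big)\le\kappa\,N K^{-1/(n-1)}$ for every $K\ge1$.*

*d. $\operatorname{dist}\big(\Gamma(\theta),\Gamma(\theta')\big)\le\Lambda\operatorname{sp}(\theta-\theta')$ for every $\theta'$.*

*Statements (a)–(c) also hold with $R^{\rm fin},\Gamma^{\rm fin},\Gamma_K^{\rm fin}$ in place of $R,\Gamma,\Gamma_K$.* ■

Through the map $x\mapsto\theta+Ux$, the Theorem also describes the intermediate and final ranking vectors. For a single ERC, scaling yields the following replacement for (7).

COROLLARY 1. *Under the same assumptions, fix $\theta$ and an ERC $i$. Let $\mu_i^-$ and $\mu_i^+$ be the minimum and maximum of $x_i$ on $\Gamma^{\rm fin}(\theta)$. Over all complete runs from $N\theta$, as $N\to\infty$,*

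$$\min\alpha_i=\mu_i^-N+O(N^{1-1/n}),\qquad\max\alpha_i=\mu_i^+N+O(N^{1-1/n}).$$

*The errors are $O(1)$ if $\mathbf A$ is acyclic. Finitely many linear programs, independent of $N$, give $\mu_i^\pm$ to any prescribed precision.* ■

The number of these programs can be exponential in $mK$, and I make no claim of computational efficiency.

3.3. **Limits of the tool.**

3.3.1. *The exponent.* A whole update can overshoot a tie, while an exact schedule cannot. Appendix D nests $d$ devices that accumulate these overshoots.

THEOREM 2. *For every $d\ge1$ there are a consistent set of ERCs with one loser each over $n=8d+3$ constraints, a calibrated rule with promotion amounts in $\{0,1/n\}$, a vector $\theta$, and an ERC $i$ with the following properties. Every $x\in\Gamma(\theta)$ has $x_i=0$. Yet, as $N\to\infty$, ERC $i$ triggers*

$$\Omega\big(N^{d/(d+1)}\big)=\Omega\big(N^{1-8/(n+5)}\big)$$

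*updates in some run from $N\theta$.* ■

The best exponent in Theorem 1a is therefore $1-\Theta(1/n)$. Changing the definition of $\Gamma$ would not help. The worst-case count of this ERC is $o(N)$ by Theorem 1, so no linear function of $N$ approximates it within $o(N^{d/(d+1)})$.

3.3.2. *The assumption on the rule.* Inequality (7) holds for every rule, but damping cannot simply be dropped from Theorem 1. For $k=2,\dots,5$, take an ERC with loser $C_k$ whose winners are the other three of $C_2,\dots,C_5$. Add $C_1$ to the winners of the first ERC, and use the GLA rule.

The vector $(2,1,0,0,0)$ is consistent, so no update occurs. Yet the single stage $(t+\frac12,t,t,t)$ takes $C_1$ to $t+\frac52$ and the other constraints to $2t+\frac12$. It is exact for every $t\ge2$.

3.3.3. *The assumption on losers.* Suppose an ERC may have several losers, and that an update demotes those not already strictly below a winner. Let ERC 1 have winner $C_2$, losers $C_3,C_4$, and $p_1=\frac12$. Let ERC 2 have winner $C_1$, loser $C_2$, and $p_2=0$.

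From $(0,N,N,N)$, the two losers move together and $C_2$ never drops below $-1$. So ERC 1 triggers at most $N+2$ updates. From $(0,N,N,N-\frac12)$, feed the two ERCs alternately. Each pair of updates lowers $C_2$ and the maximum of the two losers by $\frac12$, so ERC 1 triggers at least $2N$ updates. Hence no family of sets satisfies both (a) and (d) in this setting.

## 4. An application to the acquisition of phonotactics

Subsection 4.1 derives a general test for restrictiveness. Subsections 4.2 and 4.3 carry out explicit computations.

4.1. **Restrictiveness.** Let $\theta^{\rm init}$ assign 1 to the markedness constraints and 0 to the faithfulness constraints, and start the learner from $N\theta^{\rm init}$. Following Prince and Tesar (2004) in Magri's (2014a) formulation, the *R-measure* of a ranking counts the pairs in which a faithfulness constraint outranks a markedness constraint. A run is *restrictive* if no refinement of a vector it visits has a larger R-measure than the target ranking.

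COROLLARY 2. *Under the assumptions of Theorem 1, let $\Theta=\theta^{\rm init}+U\,\Gamma(\theta^{\rm init})$. If no vector in $\Theta$ has a refinement whose R-measure exceeds the target's, then all runs are restrictive for large $N$. If some vector in $\Theta$ has only such refinements, then for every large $N$ some run is not restrictive.* ■

Indeed, the vectors whose refinements all lie in a given set of rankings form an open set. Moreover, the set of visited vectors, divided by $N$, converges to the compact set $\Theta$. The test is inconclusive only when the answer depends on ties within vectors of $\Theta$.

4.2. **A markedness cascade.** Consider the following acyclic set, with $r\ge1$.

(12) a. ERC 0 has winner $F_1$, loser $M_0$, and promotion amount $p_0>0$.

  b. For $j=1,\dots,r$, ERC $j$ has winners $F_2,M_0$, loser $M_j$, and promotion amount $p\ge0$.

The target $F_1\gg M_0\gg M_1\gg\dots\gg M_r\gg F_2$ has R-measure $r+1$. For $r=1$ this is Prince and Tesar's *Richest Markedness Cascade*. Put

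(13) $\quad\displaystyle\beta=1+\frac{p_0p}{1+p_0},\qquad f=\frac{1-\beta^{-r}}{p_0},\qquad L=1-\frac1{\beta(1+p_0)}.$

CLAIM 1. *Let $N$ be large enough. If $f<L$, every run on (12) is restrictive. If $f>L$, some complete run is not.* ■

The proof is in Appendix E. For $r=1$, the condition $f<L$ reads $p_0>p/(1+p)$. This is the sufficient condition in Magri's Claim 2, which is thus sharp apart from the case of equality.

For larger $r$, the Claim goes beyond (7). Take the calibrated amounts $p_0=\frac12$ and $p=\frac14$. Then $L=\frac5{13}$, while $f=\frac{50}{169}$ for $r=2$ and $f=\frac{938}{2197}$ for $r=3$. So restrictiveness is guaranteed at large $N$ exactly when $r\le2$. For $r=2$, the inequalities (7) still admit the counts $(10,8,8)N/11$, which would put $F_2$ above $M_1$.

4.3. **Competing faithfulness constraints.** In Magri's third case study, three ERCs share the loser $M$. Their sets of winners are $\{F_1,F_3\}$, $\{F_2\}$, and $\{F_1\}$. With the GLA rule, (7) only says that $\alpha_i\le N/2+1$.

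Write $z=x_1+x_3$. From $\theta^{\rm init}$, the margins are $g_1=g_3=2z+x_2-1$ and $g_2=z+2x_2-1$. Looking at the last stage that uses each ERC shows that every exact schedule satisfies

(14) $\quad z\le\frac12,\qquad x_2\le\frac12,\qquad\min\{2z+x_2,\ z+2x_2\}\le1.$

Conversely, any $x\ge0$ that satisfies (14) is reached in two stages, one for ERC 2 and one for the other two, in the appropriate order. So (14) describes $\Gamma$. Terminality means that both margins are non-negative. Hence $\Gamma^{\rm fin}$ consists of those $x\ge0$ for which $(z,x_2)$ lies on the broken line through $(\frac14,\frac12)$, $(\frac13,\frac13)$, and $(\frac12,\frac14)$.

By Theorem 1b, the following values for complete runs are exact up to $O(1)$. The count of ERC 2 ranges from $N/4$ to $N/2$. The total count ranges from $2N/3$ to $3N/4$. In the worst case, the redundant constraint $F_3$ ends $N/4$ above $M$. The set (14) is not convex, so no single system of linear inequalities describes it.

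## 5. Conclusions

With promotion, the outcome of error-driven learning depends on the order of the data. For damped rules on consistent ERCs with one loser each, the set of possible outcomes nevertheless has a limit shape. It is obtained by imposing inequalities of Magri's kind stage by stage. The error is bounded on acyclic data and sublinear in general, with worst-case exponent $1-\Theta(1/n)$. The constant in this exponent remains open, as does the existence of a limit shape for convergent rules that are not damped.

## Appendix A. Proofs of Lemmas 1 and 3

A.1. **Two preliminary facts.** Let $r\ge0$ and $\min(v+Ur)\ge\min v-E$, where minima range over components. Then (3) gives

(15) $\quad|r|\le\lambda\cdot v-\lambda\cdot(v+Ur)\le\Lambda\big(\operatorname{sp}(v)+E\big).$

Next, fix a vector $\eta$, a budget $x\ge0$, and $\varepsilon>0$. There is $y$ with $0\le y\le x$ such that

(16) $\quad y_i>0\Rightarrow g_i(\eta+Uy)\le\varepsilon,\qquad y_i<x_i\Rightarrow g_i(\eta+Uy)\ge\varepsilon.$

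To see this, map the box $0\le y\le x$ to itself by replacing $y_i$ with the point of $[0,x_i]$ closest to $y_i+\varepsilon-g_i(\eta+Uy)$. The map is continuous, so Brouwer's theorem provides a fixed point. At that point, $g_i>\varepsilon$ forces $y_i=0$ and $g_i<\varepsilon$ forces $y_i=x_i$.

A.2. **Proof of Lemma 1.** Set $\eta^0=\theta'$ and $\eta^j=\eta^{j-1}+Uy^j$, where $0\le y^j\le x^j$ is chosen as follows. For the first assertion, apply (16) to $\eta^{j-1}$ with budget $x^j$. For the second, perform actual updates from $\eta^{j-1}$, at most $x_i^j$ of them by ERC $i$, until no further update fits this budget. In both cases,

(17) $\quad y_i^j<x_i^j\ \Rightarrow\ g_i(\eta^j)>0.$

Put $v^j=\theta^j-\eta^j$, so that $v^j=v^{j-1}+U(x^j-y^j)$. Every constraint $k$ satisfies one of the following.

(18) a. $v_k^j\ge v_k^{j-1}$.

  b. Some ERC with loser $k$ has a winner $h$ with $\eta_h^j>\eta_k^j$ and $v_k^j\ge v_h^j-s_j$.

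Indeed, if (18a) fails, some ERC $i$ with loser $k$ has $y_i^j<x_i^j$. By (17), it has a winner $h$ with $\eta_h^j>\eta_k^j$. Since $x_i^j>0$, condition (8) gives $\theta_h^j-\theta_k^j\le s_j$. Subtracting yields (18b).

Start from any $k$ and pass to $h$ as long as (18a) fails. The value of $\eta^j$ strictly increases at each step, so there are at most $n-1$ steps. Therefore

$$\min v^j\ge\min v^{j-1}-(n-1)s_j,$$

and summing gives $\min v^K\ge\min v^0-E$.

If $\mathbf A$ is acyclic, number the constraints as in (4b), so that $h<k$ in (18b). Induction on $j$, and on $k$ for fixed $j$, gives $v_k^j\ge\min v^0-(k-1)\max_ts_t$. Again $\min v^K\ge\min v^0-E$.

Now (15), with $v=v^0$, $y=\sum_jy^j$, and $r=x-y$, gives (11). This proves the second assertion.

For the first, the stages $y^j$ form a schedule with slacks $\varepsilon$. Let $\varepsilon\to0$ along a sequence on which all $K$ stages converge. An ERC used by a limit stage is eventually used along the sequence. So the limit schedule is exact, and it still satisfies (11). □

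A.3. **Proof of Lemma 3.** (a) Let $C_1\gg\dots\gg C_n$ be a consistent refinement of $\theta^*$, and put $w^j=\theta^j-\theta^*$. If stage $j$ uses no ERC with loser $k$, then $w_k^j\ge w_k^{j-1}$. Otherwise such an ERC has a winner $h<k$. Then $\theta_k^j\ge\theta_h^j-s$ and $\theta_k^*\le\theta_h^*$, so $w_k^j\ge w_h^j-s$. Induction gives $w_k^j\ge\min w^0-(k-1)s$, and (15) applies.

(b) Apply (16) to $\eta=\theta$, with $\varepsilon\le1$ and all budgets equal to a fixed number larger than $\Lambda(\operatorname{sp}(\theta)+n-1)$. The resulting $y$ is a one-stage schedule with slack $\varepsilon$. By (a) with $\theta^*=0$, it exhausts no budget. So all margins at $\theta+Uy$ are positive. A limit point as $\varepsilon\to0$ is an exact stage that ends at a terminal vector. □

## Appendix B. Proof of Lemma 2

Number the updates $t=0,\dots,T-1$, and let $\theta(t)$ be the vector just before update $t$. Call an interval $I$ of times *$b$-separated* if the constraints can be divided into $b$ non-empty ordered blocks such that, throughout $I$, each block lies strictly above the next. The whole run is 1-separated.

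Given such blocks, let $w(t)$ be the largest spread of $\theta(t)$ within a block. An ERC that triggers an update during $I$ has no winner in a block above that of its loser. Its margin is therefore at most $w(t)$ at *every* time $t\in I$.

Define the *cost* of a segment as the least $s\ge0$ that bounds the margins of all the ERCs it uses, measured just before its last update. I prove the following by downward induction on $b$.

(19) A $b$-separated interval of $H$ updates can be cut into at most $1+q+\dots+q^{n-b}$ segments, of total cost at most $(n-b)(n-1)\sigma H/q$.

If $b=n$, then $w=0$ and one segment suffices.

If $b<n$, find the last $t\in I$ with $w(t)\le(n-1)\sigma H/q$. The updates up to and including $t$ form a first segment, of cost at most $(n-1)\sigma H/q$. If there is no such $t$, omit this segment.

Divide the remaining times into at most $q$ intervals, within each of which any two times differ by less than $H/q$. At the first time of such an interval, some block has spread greater than $(n-1)\sigma H/q$. Two consecutive values in that block are then more than $\sigma H/q$ apart. An update changes any difference by at most $\sigma$, so splitting the block at this gap is valid throughout the interval. Each of these intervals is thus $(b+1)$-separated. Their lengths sum to at most $H$, and the inductive hypothesis gives (19).

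Finally, take $b=1$. We have $1+q+\dots+q^{n-1}\le2q^{n-1}$, and the last update of a segment adds at most $\sigma$ to each margin. □

## Appendix C. Proof of Theorem 1

Implicit constants depend only on $\mathbf A$ and the promotion amounts. By Lemma 3a with $\theta^*=0$, runs from $\theta$ have $O(1+N)$ updates, and $|x|\le\Lambda N$ on $\Gamma(\theta)$. All the sets in the Theorem are thus compact, and they are non-empty by Lemma 3. Statement (d) follows from Lemma 1 with null slacks.

C.1. **From runs to schedules and back.** Lemma 2, followed by Lemma 1 with $\theta'=\theta$, gives:

(20) Each point of $R(\theta)$ is within $O\big((1+N)/q+q^{n-1}\big)$ of $\Gamma_{2q^{n-1}}(\theta)$.

Conversely, take an exact schedule with partial totals $X^j=x^1+\dots+x^j$. Replace stage $j$ by $\lfloor X^j\rfloor-\lfloor X^{j-1}\rfloor$, rounding each component. The new stage uses only ERCs used by the old one. Each partial total moves by at most $m$, so by (6) the new schedule has slacks $m\sigma$. The integer case of Lemma 1 gives:

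(21) Each point of $\Gamma_K(\theta)$ is within $m+\Lambda(n-1)m\sigma K$ of $R(\theta)$.

If $\mathbf A$ is acyclic, the factor $K$ disappears from (21). Moreover, Lemma 1 with one update per stage puts every run within $\Lambda(n-1)\sigma$ of an exact schedule. This proves (b).

C.2. **Bounding the number of stages.** Let $x\in\Gamma_J(\theta)$ and $t>0$. Then $tx\in\Gamma_J(t\theta)$. Apply (21) and then (20) at the initial vector $t\theta$. They show that $tx$ is within

$$O\big(J+(1+tN)/q+q^{n-1}\big)$$

of $t\,\Gamma_{2q^{n-1}}(\theta)$. Divide by $t$ and let $t\to\infty$. The dependence on $J$ vanishes, and so:

(22) Each point of $\Gamma(\theta)$ is within $O(N/q)$ of $\Gamma_{2q^{n-1}}(\theta)$.

For $K\ge2^n$, take $q=\lfloor(K/2)^{1/(n-1)}\rfloor$ to obtain (c). For smaller $K$, statement (c) follows from $|x|\le\Lambda N$.

Together, (20)–(22) give $\operatorname{dist}(R(\theta),\Gamma(\theta))=O((1+N)/q+q^{n-1})$. The choice $q=1+\lceil(1+N)^{1/n}\rceil$ proves (a).

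C.3. **Complete runs.** Let $\theta+Uz$ be terminal. Lemma 3 with $\theta^*=\theta+Uz$, together with (6), has two consequences.

(23) a. One more stage extends any $y\in\Gamma_K(\theta)$ to a point of $\Gamma_{K+1}^{\rm fin}(\theta)$ within $\Lambda\sigma|y-z|$ of $y$.

  b. Any run with count vector $\alpha$ can be completed with at most $\Lambda\sigma(|\alpha-z|+n-1)$ further updates.

If $z\in R^{\rm fin}(\theta)$, approximate it by an exact schedule and apply (23a). If $z\in\Gamma^{\rm fin}(\theta)$, approximate it by a run and apply (23b). This gives the final versions of (a) and (b).

For (c) with $K\ge2$, approximate $z\in\Gamma^{\rm fin}(\theta)$ by a point of $\Gamma_{K-1}(\theta)$ and apply (23a). The case $K=1$ again follows from $|x|\le\Lambda N$. □

## Appendix D. Proof of Theorem 2

D.1. **The construction.** The initial vector $N\theta$ places the constraints on three tiers.

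- At height 0 there is a single constraint $F$.
- At height $N$ there are the *middle* constraints $X,Y,A_1,B_1,\dots,A_d,B_d$.
- At height $2N$ there are, for $j=1,\dots,d$, three *counters* $G_j,H_j,P_j$ and their *partners* $G_j',H_j',P_j'$.

This makes $n=8d+3$ constraints. The ERCs are listed in (24). In addition, $F$ is a winner of every ERC, so the set is consistent. Each ERC has fewer than $n$ winners, so the rule is calibrated.

(24)

| Type | Loser | Winners besides $F$ | Promotion |
|---|---|---|---|
| middle | $X$ | $Y,A_1,\dots,A_d$ | 0 |
| middle | $Y$ | $X,B_1$ | 0 |
| middle | $A_j$, for $j<d$ | $X,B_{j+1}$ | 0 |
| middle | $B_j$, for $j<d$ | $X,B_{j+1}$ | 0 |
| step | $G_j$ | $G_j',P_j$ | 0 |
| step | $H_j$ | $H_j',P_j$ | 0 |
| step | $P_j$ | $P_j',G_j$ | 0 |
| step | $P_j$ | $P_j',H_j$ | 0 |
| read | $G_j'$ | $G_j,A_j$ | $1/n$ |
| read | $H_j'$ | $H_j,B_j$ | $1/n$ |
| read | $P_j'$ | $P_j$ and all middle constraints except $A_j,B_j$ | $1/n$ |

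The *reading* $\rho$ of a counter is the count of its read ERC divided by $n$. Its partner is thus at height $2N-n\rho$. Define the *offsets*

$$a_j=\rho(P_j)-\rho(G_j),\qquad b_j=\rho(P_j)-\rho(H_j).$$

The *depth* of a middle constraint is $N+\sum_j\rho(P_j)$ minus its ranking value. Let $D(C)$ be the total demotion of $C$. Inspection of (24) gives:

(25) The depths of $X,Y,A_j,B_j$ are $D(X)$, $D(Y)$, $D(A_j)+a_j$, and $D(B_j)+b_j$.

A middle ERC has non-positive margin exactly when $F$ is not above its loser and each middle winner is at least as deep as its loser.

D.2. **Exact schedules use no middle ERC.** First, each counter is level with its partner at the end of every stage. Suppose this holds at the start of a stage. Only the counter's own steps and reads change the difference. If the counter ends above its partner, the stage has used a read, whose margin is then positive. If it ends below, the stage has used a step, whose margin is then positive. Both contradict exactness. It follows that a reading increases only in a stage that uses a step of that counter.

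If $\rho(G_j)$ or $\rho(H_j)$ increases in a stage, condition (8) for its step makes it at most $\rho(P_j)$ at the end. If $\rho(P_j)$ increases, it ends at most as large as one of the other two. Readings never decrease, so induction gives $\rho(P_j)=\max\{\rho(G_j),\rho(H_j)\}$ at the end of every stage. In other words,

(26) $\quad\min\{a_j,b_j\}=0.$

Suppose that some stage uses a middle ERC, and consider the end of the first such stage. Whenever a middle constraint $C$ has $D(C)>0$, its ERC has been used in this stage. By (25) and (26), all middle winners of that ERC have positive depth.

Since $X$ is the loser or a winner of each middle ERC, we get $D(X)>0$. Hence $Y$ and every $A_j$ have positive depth. So $D(Y)>0$, and $B_1$ has positive depth.

Now suppose that $B_j$ has positive depth. So does $A_j$, and (26) gives $D(A_j)>0$ or $D(B_j)>0$. If $j<d$, it follows that $B_{j+1}$ has positive depth. We thus arrive at $D(A_d)>0$ or $D(B_d)>0$. This is impossible, because neither is the loser of any ERC.

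D.3. **Runs can adjust the offsets.** No update moves a constraint by more than 1. So in runs of at most $N/2$ updates, no constraint rises strictly above one from a higher tier. Winners on a lower tier than the loser can then be ignored. I will check the length at the end.

Let a counter be level with its partner. A *tick* consists of $n$ repetitions of a step followed by a read, and then one more step. The height of the counter relative to its partner goes through

$$0,\ -1,\ \tfrac1n,\ \tfrac1n-1,\ \tfrac2n,\ \dots,\ 1,\ 0.$$

It is non-negative before each step and non-positive before each read, as required. A tick lowers both constraints by $n$ and increases the reading by 1. The remaining winner of the step ERC is accommodated by the following moves.

- If $a_j$ is a positive integer, tick $G_j$ alone. The counter $P_j$ starts at least $n$ below $G_j$, so it never blocks a step. This lowers $a_j$ by 1.
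- If $b_j=0$, tick $P_j$ and $H_j$ together, performing each action first for $P_j$ and then for $H_j$. Use the step of $P_j$ that has $H_j$ as a winner. The two counters are level before each step of $P_j$, and $P_j$ is lower before each step of $H_j$. This raises $a_j$ by 1 and leaves $b_j=0$.

The symmetric moves are available too. Fix an integer $q\ge2$. Say that pair $j$ is *neutral*, *in position A*, or *in position B* when $(a_j,b_j)$ is $(0,0)$, $(q^j,0)$, or $(0,q^j)$. Passing between these positions takes $O(q^j)$ updates and affects no other offsets. From here on, implicit constants depend only on $d$.

D.4. **A run that demotes $X$ often.** Put all pairs in position A, and perform rounds $t=1,\dots,q^d$. Before round $t$, all pairs will be in position A and

(27) $\quad D(X)=D(Y)=t-1,\qquad D(A_j)=D(B_j)=q^j\lfloor(t-1)/q^j\rfloor.$

Thus $A_j$ has depth at least $t$ when its pair is in position A, and so does $B_j$ when the pair is in position B. Round $t$ has three parts.

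1. Demote $X$ once. Its depth is $t-1$, and $Y$ and all the $A_j$ are at least that deep.
2. Move pair 1 to position B, demote $Y$ once, and move the pair back. Both $X$ and $B_1$ have depth at least $t$ when $Y$ is demoted.
3. For each $j<d$ such that $q^j$ divides $t$, make pair $j$ neutral and move pair $j+1$ to position B. Demote each of $A_j$ and $B_j$ from depth $t-q^j$ to depth $t$. This is possible because $X$ and $B_{j+1}$ have depth at least $t$. Return both pairs to position A.

This establishes (27) for the next round, if there is one.

Parts 1 and 2 take $O(q)$ updates per round. For a given $j$, part 3 takes $O(q^{j+1})$ updates once every $q^j$ rounds. The whole run therefore has at most $\kappa_dq^{d+1}$ updates, for some constant $\kappa_d$.

Choose $q=\lfloor(N/(2\kappa_d))^{1/(d+1)}\rfloor$. The run then has at most $N/2$ updates, as D.3 requires. The ERC with loser $X$ triggers $q^d=\Omega(N^{d/(d+1)})$ of them. By D.2, its count is null throughout $\Gamma(N\theta)$. □

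## Appendix E. Proof of Claim 1

Consider exact schedules from $\theta^{\rm init}$, and let constraint names stand for their values. In terms of the counts accumulated so far, with $S=x_1+\dots+x_r$,

$$F_1=p_0x_0,\qquad F_2=pS,\qquad M_0=1-x_0+pS,\qquad M_j=1-x_j.$$

E.1. **The case $f<L$.** The inequality $F_1\le M_0$ holds initially. It holds after each stage that uses ERC 0, and the other stages preserve it. It is equivalent to

(28) $\quad\displaystyle M_0\ge\frac{p_0(1+pS)}{1+p_0}=1-\frac{1-p_0pS}{1+p_0}.$

Fix a schedule. Renumber the ERCs of type (12b) that it uses as $1,2,\dots$, in the order of their last use, breaking ties arbitrarily. Let $x_j$ now be their total counts, and put $\Delta_j=1-p_0p(x_1+\dots+x_j)$, with $\Delta_0=1$.

At the end of the last stage that uses ERC $j$, we have $M_j\ge M_0$ and $S\ge x_1+\dots+x_j$. By (28),

$$x_j\le\Delta_j/(1+p_0).$$

This has two consequences. First, $\Delta_{j-1}=\Delta_j+p_0px_j\le\beta\Delta_j$. So $\Delta_j\ge\beta^{-j}$, and hence $F_2\le f$. Second, $\Delta_j\le1-p_0px_j$ gives $x_j\le1/(1+p_0+p_0p)$, that is, $M_j\ge L$.

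It remains to compare $F_2$ with $M_0$. As $r\ge1$,

$$\frac p{1+p_0+p_0p}\le f<L=\frac{p_0(1+p)}{1+p_0+p_0p}.$$

Thus $p<p_0+p_0p$, which gives $f<L<p_0$. By (28), $M_0-F_2\ge(p_0-f)/(1+p_0)>0$.

Throughout $\Gamma(\theta^{\rm init})$, every markedness constraint therefore exceeds $F_2$ by at least a fixed positive amount. By Theorem 1b, for large $N$ every run keeps $F_2$ below all markedness constraints. The R-measure is then at most $r+1$.

E.2. **The case $f>L$.** In stage $j=1,\dots,r$, use ERC $j$ in the amount $\beta^{-j}/(1+p_0)$, and use ERC 0 just enough to end with $F_1=M_0$. By induction, stage $j$ ends with $1-p_0pS=\beta^{-j}$ and $M_j=M_0$. So the stage is exact provided that it ends with $F_2\le M_j$.

If all $r$ stages are exact, the schedule ends with $F_2=f>L=M_1$.

Otherwise, stop at the first stage $j$ that is not exact. Decrease $x_j$, adjusting $x_0$ to keep $F_1=M_0$, until $F_2=M_j$. Such a value exists, because $F_2<1=M_j$ at $x_j=0$. The change raises $M_j$ and does not raise $M_0$. The stage is now exact and ends with $F_2>M_0$.

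In both cases, Theorem 1b provides, for large $N$, a run that puts $F_2$ strictly above some markedness constraint. No update in (12) raises a markedness constraint relative to $F_2$. So this remains true when the run is completed.

Take a refinement of the final vector. By consistency, $F_1\gg M_0$, and every markedness constraint is below some faithfulness constraint. If $F_2\gg M_0$, then $M_0$ is below both. If not, then $F_1\gg M_0\gg F_2\gg M_j$ for some $j$. Either way, the R-measure is at least $r+2$. □

## References

Boersma, Paul. 1997. How we learn variation, optionality and probability. In *Proceedings of the Institute of Phonetic Sciences 21*, 43–58. University of Amsterdam.

Fey, Anne, Lionel Levine, and Yuval Peres. 2010. Growth rates and explosions in sandpiles. *Journal of Statistical Physics* 138. arXiv:0901.3805.

Fraca, Estíbaliz, and Serge Haddad. 2015. Complexity analysis of continuous Petri nets. *Fundamenta Informaticae* 137(1).

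Gast, Nicolas, and Bruno Gaujal. 2012. Markov chains with discontinuous drifts have differential inclusion limits. *Performance Evaluation* 69.

Magri, Giorgio. 2012. Convergence of error-driven ranking algorithms. *Phonology* 29:213–269.

Magri, Giorgio. 2014a. Tools for the robust analysis of error-driven ranking algorithms and their implications for modeling the child acquisition of phonotactics. *Journal of Logic and Computation* 24. Cited according to the version of December 2012.

Magri, Giorgio. 2014b. The error-driven ranking model of the acquisition of phonotactics: how to keep the faithfulness constraints at bay. In *Proceedings of the 2014 Joint Meeting of SIGMORPHON and SIGFSM*, 10–18.

Magri, Giorgio. 2016. Noise robustness and stochastic tolerance of OT error-driven ranking algorithms. *Journal of Logic and Computation* 26.

Pater, Joe. 2008. Gradual learning and convergence. *Linguistic Inquiry* 39:334–345.

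Prince, Alan. 2002. Entailed ranking arguments. Ms., Rutgers University. ROA 500.

Prince, Alan, and Paul Smolensky. 2004. *Optimality Theory: Constraint interaction in Generative Grammar*. Blackwell.

Prince, Alan, and Bruce Tesar. 2004. Learning phonotactic distributions. In *Constraints in phonological acquisition*, ed. R. Kager, J. Pater, and W. Zonneveld, 245–291. Cambridge University Press.

Sharifnassab, Arsalan, John N. Tsitsiklis, and S. Jamaloddin Golestani. 2018. Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems. arXiv:1807.08139.

Tesar, Bruce, and Paul Smolensky. 1998. Learnability in Optimality Theory. *Linguistic Inquiry* 29:229–268.
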